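# Fiedler's Inequality for the Generalized Algebraic Connectivity of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extent to which the generalized algebraic connectivity of an asymmetric network can exceed its edge connectivity is determined in this article. Edge connectivity here is the least $\kappa$ such that two disjoint groups of nodes each receive total weight at most $\kappa$ from outside. For symmetric networks with $n$ nodes, Fiedler's inequality bounds the ratio of the two quantities by $n/(n-1)$. For strongly connected weighted digraphs, the supremum of the ratio is shown to be $(1+o(1))\,n/\ln n$ as $n\to\infty$. This value is approached by networks that have the Laplacian spectrum of a uniformly weighted complete graph, although one node is attached by a single weak link. For strongly connected unweighted digraphs, the largest ratio is shown to be $\Theta(\sqrt{n/\ln n})$.

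## I. Introduction

The algebraic connectivity of a symmetric network gives the convergence rate of consensus. It also certifies that the network is hard to disconnect: by Fiedler's inequality, it is at most $n/(n-1)$ times the weight of any cut [1].

For asymmetric networks, the *generalized algebraic connectivity* (GAC) $\tilde\lambda$ of [2] retains the first property. Asadi, Khosravi, Mosalli, Blouin and Aghdam [3] develop a generalized power iteration with which every node estimates $\tilde\lambda$, in order to assess the connectivity of the network. This raises the question of what a large GAC guarantees about the links that must fail before consensus becomes impossible.

Several differences from the symmetric case are known. Adding an edge can decrease the GAC [4], and asymmetric weights can give a lattice a spectral gap independent of its size [5]. A standard eigenvalue bound for the normalized Laplacian of non-complete graphs also fails for digraphs [6].

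The closest work is that of Mehta and Schulman [7], who compare the spectral gap with the *edge expansion*, in which cuts are weighted and normalized by the stationary distribution $\pi$. Their Theorem 5 implies $\tilde\lambda\le 30(n+\ln(1/\pi_{\min}))\kappa$, where $\kappa$ is the edge connectivity of Definition 2. They also construct doubly stochastic matrices with expansion at most $n^{-1/2}$ whose nontrivial eigenvalues all vanish. However, small expansion does not imply small $\kappa$ (Example 2), so such results do not decide whether $\tilde\lambda/\kappa$ is bounded. No previous determination of its growth is known to the author.

It is proved here that, over strongly connected digraphs with $n$ nodes,
$$
\sup_{\text{weighted}}\frac{\tilde\lambda}{\kappa}=\frac{n}{\ln n+O(\ln\ln n)},
\qquad
\max_{\text{unweighted}}\frac{\tilde\lambda}{\kappa}=\Theta\Big(\sqrt{\frac n{\ln n}}\Big).
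$$
Both logarithms come from one observation: a large GAC together with a small cut forces the transient of consensus to last for a logarithmically long time (Lemma 3).

The constructions encode digraphs by polynomials, as in work on the nonnegative inverse eigenvalue problem [8], [9]. They also use state splitting [10] and Knuth–Yao trees [11]. Adding states to a Markov generator in order to move its eigenvalues appears in [12] as well. The upper bounds need auxiliary mixing estimates in terms of $n$ and the spectral gap, of the kind studied by Jerison [13]. These are derived here from Carleman's inequality [14] and the Plancherel argument behind the Gearhart–Prüss theorem [15].

Sections II and III give the preliminaries and the problem. The weighted networks are constructed in Section IV and proved asymptotically optimal in Section V. Sections VI and VII treat unweighted networks in the same order. Examples and conclusions follow in Sections VIII and IX.

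## II. Preliminaries

### A. Symbols and Notation

The coefficient of $z^k$ in a power series $p$ is written $p_k$, with $p_k=0$ for $k<0$. The matrix $sI+A$ is abbreviated to $s+A$, and $A_S$ is the principal submatrix indexed by $S$. The maximum absolute row sum is $\|A\|_\infty$. For a positive probability vector $\mu$, let
$$
\|v\|_\mu^2=\sum_i\mu_i|v_i|^2,\qquad \|A\|_{F,\mu}^2=\sum_{i,j}\frac{\mu_i}{\mu_j}|A_{ij}|^2,
$$
and let $\|A\|_\mu$ be the induced operator norm. For uniform $\mu$, these two matrix norms are the usual Frobenius and spectral norms, and $\mu$ is omitted.

### B. Graph Theory

A weighted digraph on $\mathcal V=\{1,\dots,n\}$ is given by a nonnegative matrix $W=[w_{ij}]$ with zero diagonal, where $w_{ij}$ is the weight with which node $i$ receives from node $j$. It is *unweighted* if all $w_{ij}\in\{0,1\}$. Its Laplacian is $L=\operatorname{diag}(d_i)-W$, where $d_i=\sum_jw_{ij}$.

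**Definition 1** ([2], [3]). The GAC of a strongly connected digraph is $\tilde\lambda=\min\Re\lambda$, taken over the nonzero eigenvalues of $L$.

**Definition 2.** Let $\partial(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. The *edge connectivity* is
$$
\kappa=\min\big\{\max\{\partial(S),\partial(T)\}: S,T\subset\mathcal V\text{ nonempty and disjoint}\big\}.
$$

For symmetric $W$, this is the weight of a minimum cut. In general, consensus fails exactly when two disjoint groups receive nothing from outside. The least total weight whose deletion destroys consensus therefore lies between $\kappa$ and $2\kappa$. The one-sided quantity $\min_{\emptyset\ne S\ne\mathcal V}\partial(S)$ cannot control the GAC even for two nodes, as $w_{12}=1$, $w_{21}\to0$ shows.

### C. Random Walks

The matrix $e^{-tL}$ is the transition matrix of the walk $Z_t$ that jumps from $i$ to $j$ at rate $w_{ij}$. Arrows below refer to steps of a walk. For a strongly connected digraph, set
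$$
\Pi=\lim_{t\to\infty}e^{-tL},\qquad \Delta(t)=\|e^{-tL}-\Pi\|_\infty .
$$
The function $\Delta$ is nonincreasing, and $\Delta(t)\ge\mathbb P_y(Z_t\in T)-\mathbb P_x(Z_t\in T)$ for all $x,y,T$. Summing over the eigenvalues gives
$$
\operatorname{tr}e^{-tL}\le1+ne^{-\tilde\lambda t}.\tag{1}
$$

For $s>0$, let $R^S(s)=(s+L_S)^{-1}$ and $R=R^{\mathcal V}$. These matrices are nonnegative, with row sums at most $1/s$. If $\tau_j$ is the hitting time of $j$ and $\zeta_S$ is the exit time from $S$, the strong Markov property gives
$$
R^S_{ij}(s)=\mathbb E_i[e^{-s\tau_j};\tau_j<\zeta_S]\,R^S_{jj}(s)\le R^S_{jj}(s).\tag{2}
$$
Since $-\frac d{ds}R^S_{jj}=\sum_iR^S_{ji}R^S_{ij}$, it follows that
$$
0\le-\frac d{ds}\ln R^S_{jj}(s)\le\frac1s.\tag{3}
$$

### D. Two Standard Lemmas

**Lemma 1** (Carleman's inequality [14]). *Let $\delta(A)=|\det(I-A)e^{\operatorname{tr}A}|$. Then $\delta(A)\le\exp(\frac12\|A\|_{F,\mu}^2)$. If $I-A$ is invertible, then*
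$$
\delta(A)\,\|(I-A)^{-1}\|_\mu\le\exp\big(\tfrac12+\tfrac12\|A\|_{F,\mu}^2\big).
$$

*Proof.* After a diagonal similarity, $\mu$ is uniform. The squared singular values of $I-A$ sum to $n-2\Re\operatorname{tr}A+\|A\|_F^2$. Apply $x\le e^{(x^2-1)/2}$ to all the singular values, or to all but the smallest. ∎

**Lemma 2** (State splitting [10]). *Let $P$ be irreducible and stochastic, with $P_{jj}=0$. Write column $j$ as a sum of $k$ nonzero nonnegative vectors. Replace that column by these $k$ columns, and then row $j$ by $k$ identical rows. The new matrix is irreducible and stochastic, and $\det(I-zP)$ is unchanged.*

*Proof.* Let $U$ be the matrix after the first replacement, and $J$ the zero-one matrix that repeats row $j$. Then $P=UJ$ and the new matrix is $JU$, so the determinants agree. Row sums are preserved. Every path through $j$ lifts to a path through a copy, and every copy is entered from an old node. ∎

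## III. Problem Statement

**Assumption 1.** The digraph is strongly connected and has $n\ge3$ nodes.

This assumption is in force throughout. The objective is to find the growth of
$$
\mathcal F(n)=\sup\tilde\lambda/\kappa
$$
over weighted digraphs with $n$ nodes, and of the corresponding maximum $\mathcal F_u(n)$ over unweighted digraphs. There are two difficulties.

i) Deleting edges of total weight at most $2\kappa$ creates a second zero eigenvalue. In a lower-bound construction, restoring those edges must move every nontrivial slow eigenvalue far to the right, with all weights nonnegative.

ii) Fiedler's test-vector argument is unavailable for an upper bound, since the GAC is not the minimum of a Rayleigh quotient.

## IV. Construction of Weighted Networks with a Bridge

### A. An Approach to the First Difficulty

Let $K$ be a large integer, $\eta=1/K$ and $q=1-\eta$. If $P$ is stochastic and $\det(I-zP)=1-z$, then $L=K(I-P)$ is a Laplacian with eigenvalues $0,K,\dots,K$.

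Suppose that node $b$ is joined only to node $a$, with $P_{ab}=P_{ba}=\eta$ and $P_{bb}=q$. Let $D$ and $N$ be the principal minors of $I-zP$ obtained by deleting $\{b\}$ and $\{a,b\}$, respectively. The required identity becomes
$$
(1-qz)D-\eta^2z^2N=1-z.\tag{4}
$$
At $z=1/q$, this forces $N(1/q)=K-1$. A family of cycles through a common node contributes to $N$ a factor that is at most one at this point. Two disjoint families are therefore used, each contributing a negative factor.

### B. Description of the Network

**Theorem 1.** *For every sufficiently large integer $K$ and every $n\ge K(\ln K+4\ln\ln K)+4$, there is a strongly connected weighted digraph on $n$ nodes with Laplacian eigenvalues $0,K,\dots,K$, in which one node is joined to the rest only by a bidirectional link of unit weight. In particular, $\tilde\lambda=K$ and $\kappa\le1$.*

*Proof.* Set
$$
\gamma=\frac1{\ln K},\quad \rho=1-2\gamma\eta,\quad m=\lceil2K\ln\ln K\rceil,\quad M=\lceil K(\ln K+2\ln\ln K)\rceil .
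$$
Then $q/\rho\le e^{-(1-2\gamma)\eta}$, so $(q/\rho)^m\le\gamma$ for large $K$. For $\theta\in[0,\frac12]$, define
$$
u=\gamma\eta\Big(z+\theta\sum_{k=2}^M\rho^{k-1}z^k\Big),\qquad
v=(1-\gamma)\eta\sum_{k=1}^mq^{k-1}z^k,\qquad N=(1-u)(1-v).
$$

*Step 1: Choice of $\theta$.* One has $v(1/q)=(1-\gamma)\eta m/q\ge2$. At $\theta=0$, $u(1/q)<1$, and hence $N(1/q)<0$. At $\theta=\frac12$, the last $K$ terms of $u$ give
$$
u(1/q)\ge\frac\gamma2(\rho/q)^{M-K}\ge\frac12e^{-3-o(1)}K\ln K\ge K,
$$
and hence $N(1/q)\ge K-1$. Fix $\theta\in(0,\frac12]$ with $N(1/q)=K-1$. Equation (4) then defines a polynomial $D$ of degree $M+m+1$.

*Step 2: A nonnegative decomposition.* It is shown next that
$$
N-D=f(1-v)+g,\tag{5}
$$
where $f$ and $g$ have nonnegative coefficients, supported in degrees $[2,M+1]$ and $[M+2,M+m+1]$, respectively.

Let $Y=1/((1-qz)(1-v))$. Its denominator equals $1-(1-\gamma\eta)z+(1-\gamma)\eta q^mz^{m+1}$. Thus $Y_0=1$ and, for $k\ge1$,
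$$
Y_{k-1}-Y_k=\gamma\eta Y_{k-1}+(1-\gamma)\eta q^mY_{k-m-1}.\tag{6}
$$
By induction, $Y_k\ge\rho Y_{k-1}>0$. Indeed, the earlier cases give $q^mY_{k-m-1}\le(q/\rho)^mY_{k-1}\le\gamma Y_{k-1}$, so the right-hand side of (6) is at most $2\gamma\eta Y_{k-1}$. It then follows from (6) that $Y_{k-1}-Y_k\ge\gamma\eta\rho^{k-1}$.

Consider the series
$$
\Phi=\frac{N-D}{1-v}=1-u-(1-z)Y-\frac{\eta^2z^2(1-u)}{1-qz}.
$$
Here $\Phi_0=\Phi_1=0$. For $k\ge2$,
$$
\Phi_k\ge(1-\theta)\gamma\eta\rho^{k-1}-\eta^2q^{k-2}\ge0,
$$
because $q\le\rho$ and $\eta\le\gamma\rho/2$. Let $f$ be the truncation of $\Phi$ to degree $M+1$, and define $g$ by (5). Since $g=(\Phi-f)(1-v)$, its support is as claimed.

For $k>M$, one has $N_k=(uv)_k\ge0$. For $k\ge M+2$, equation (4) gives $qD_k=D_{k+1}-\eta^2N_{k-1}$, so $D_k\le0$ by downward induction. Therefore $g_k=N_k-D_k+(fv)_k\ge0$ in this range. Moreover, $g_{M+m+1}\ge\eta^2u_Mv_m/q>0$.

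*Step 3: Realization.* Define a nonnegative matrix $B$ on the nodes $b,a,x_1,\dots,x_M,y_1,\dots,y_m$ by the following entries, all others being zero.

| Step | Entry |
|---|---|
| $b\to b$ | $q$ |
| $b\to a$ and $a\to b$ | $\eta$ |
| each step of $a\to x_1\to\dots\to x_M\to y_1\to\dots\to y_m$ | $1$ |
| $x_k\to x_1$ | $u_k$ |
| $y_k\to y_1$ | $v_k$ |
| $x_k\to a$ | $f_{k+1}$ |
| $y_k\to a$ | $g_{M+k+1}$ |

The simple cycles avoiding $b$ form four families, with generating polynomials $u,v,f,g$. The only disjoint pairs have types $(u,v)$ and $(f,v)$. By the cycle expansion of the determinant, the minor of $I-zB$ without $b$ is
$$
1-u-v-f-g+uv+fv=D,
$$
and the minor without $a,b$ is $N$. Hence $\det(I-zB)=1-z$ by (4).

The matrix $B$ is irreducible because $g_{M+m+1}>0$, so $Bp=p$ for some positive vector $p$. Row $b$ gives $p_a=p_b$. The stochastic matrix $P=\operatorname{diag}(p)^{-1}B\operatorname{diag}(p)$ therefore still has $P_{ab}=P_{ba}=\eta$.

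Since $M+m+2\le n$, node $x_2$ can be split by Lemma 2 to obtain exactly $n$ nodes. Take $L=K(I-P)$. The sets $\{b\}$ and $\mathcal V\setminus\{b\}$ show that $\kappa\le1$. ∎

**Remark 1.** Every digraph satisfies $\tilde\lambda\le\operatorname{tr}L/(n-1)$; see [16] for the role of this bound in network design. The networks of Theorem 1 attain equality. Despite their weak bridge, they maximize the GAC among all networks of the same size and total weight.

## V. Optimality Proof for Weighted Networks

The key step is a lower bound on the duration of the transient. By (1), the walk cannot spend much time at individual nodes on both sides of a cut. At least one side is then much harder to leave than its cut weight suggests.

**Lemma 3.** *If $t\ge0$ and*
$$
10^5(1+\kappa t)^2e^{\kappa t}\le\frac{\tilde\lambda}{\kappa\ln n},
$$
*then $\Delta(t)\ge\frac12e^{-\kappa t}$.*

*Proof.* Rescale time so that $\kappa=1$, and choose disjoint nonempty $S,T$ with $\partial(S),\partial(T)\le1$. Put
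$$
\nu=\tilde\lambda/\ln n\ge1,\qquad \theta_S=\max_{a\in S}R^S_{aa}(1),\qquad \theta_T=\max_{b\in T}R^T_{bb}(1).
$$
The first claim is that
$$
\theta_S\theta_T\le e^7/\nu.\tag{7}
$$

For $a\in S$, let $m_a(r)=\operatorname{tr}e^{-rL_S}-\operatorname{tr}e^{-rL_{S\setminus\{a\}}}$, and define $m_b$ similarly for $b\in T$. Killing a walk decreases its return probabilities. Hence $m_a,m_b\ge0$, and (1) gives
$$
m_a(r)+m_b(r)\le1+ne^{-\tilde\lambda r}.\tag{8}
$$
By Cramer's rule, $R^S_{aa}(s)=\det(s+L_{S\setminus\{a\}})/\det(s+L_S)$. Logarithmic differentiation and (3) yield
$$
\int_0^\infty e^{-sr}m_a(r)\,dr=-\frac d{ds}\ln R^S_{aa}(s)\le\frac1s.\tag{9}
$$
Integrating over $s\in[1,\nu]$,
$$
\ln\frac{R^S_{aa}(1)}{R^S_{aa}(\nu)}=\int_0^\infty\frac{e^{-r}-e^{-\nu r}}r\,m_a(r)\,dr.
$$
On $[0,1/\nu]$, the kernel is at most $\nu\le e\nu e^{-\nu r}$, so this interval contributes at most $e$ by (9). The same holds for $b$. By (8), the remaining contributions for $a$ and $b$ total at most
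$$
\int_{1/\nu}^\infty\frac{e^{-r}}r(1+ne^{-\tilde\lambda r})\,dr\le\ln\nu+e^{-1}+\frac1{\ln n}.
$$
Since $R^S_{aa}(\nu),R^T_{bb}(\nu)\le1/\nu$ and $2e+e^{-1}+1<7$, inequality (7) follows.

For any $x\in S$, equation (2) gives
$$
\mathbb E_xe^{-\zeta_S}=\sum_{a\in S}R^S_{xa}(1)\sum_{j\notin S}w_{aj}\le\theta_S.
$$
Thus $\mathbb P_x(\zeta_S\le1)\le e\theta_S$. By the Markov property,
$$
\mathbb P_x(\zeta_S\le t)\le p_S:=e(1+t)\theta_S.
$$
Define $p_T$ in the same way. By (7) and the hypothesis, $p_Sp_T\le e^{-t}/8$.

Assume without loss of generality that $p_S\le p_T$. For $y\in T$, one has $\Delta(t)\ge\mathbb P_y(\zeta_T>t)-p_S$. If $p_T\le\frac14$, this is at least $\frac12$. Otherwise $p_S\le\frac12e^{-t}$. Every exit rate from $T$ is at most one, so $\mathbb P_y(\zeta_T>t)\ge e^{-t}$, and the conclusion follows again. ∎

The next two lemmas are auxiliary and bound $\Delta$ from above.

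**Lemma 4.** *Let $0<\sigma<\tilde\lambda$ and $\min_i\mu_i\ge n^{-2}$. Let $X$ satisfy $\|e^{-tX}\|_\infty\le e^{-2\sigma t}$ for $t\ge0$, and put $A(s)=(s+X)^{-1}(X-L)$. If $\Gamma\ge1$ and $\|(I-A(s))^{-1}\|_\mu\le\Gamma$ on the line $\Re s=-\sigma$, then $\Delta(t)\le3n\Gamma e^{-\sigma t}$.*

*Proof.* Let $\Pi v=0$. The functions $e^{\sigma r}e^{-rL}v$ and $e^{\sigma r}e^{-rX}v$ decay exponentially on $r\ge0$. Their Fourier transforms are $(s+L)^{-1}v$ and $(s+X)^{-1}v$, with $\Re s=-\sigma$. Since $(s+L)^{-1}=(I-A(s))^{-1}(s+X)^{-1}$, Plancherel's theorem gives
$$
\int_0^\infty e^{2\sigma r}\|e^{-rL}v\|_\mu^2\,dr\le\frac{\Gamma^2\|v\|_\infty^2}{2\sigma}.
$$
For $r\le t$, one has $\|e^{-rL}v\|_\mu\ge n^{-1}\|e^{-tL}v\|_\infty$. Together with $\|e^{-tL}v\|_\infty\le\|v\|_\infty$, this yields
$$
e^{2\sigma t}\|e^{-tL}v\|_\infty^2\le(n^2\Gamma^2+1)\|v\|_\infty^2.
$$
The result follows from $\|I-\Pi\|_\infty\le2$. ∎

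**Lemma 5.** *For $0<\varepsilon\le3$, one has $\Delta\big((1+\varepsilon)n/\tilde\lambda\big)\le300\,n\,e^{-\varepsilon^2n/24}$.*

*Proof.* Rescale so that $\tilde\lambda=1$. Set $\sigma=\varepsilon/12\le\frac14$ and $\beta=1-1/n$, and write $R=R(\sigma)$, $R'=R(2\sigma)$. Since $2\sigma R'$ is stochastic,
$$
\mu^{\mathsf T}=n^{-2}\sum_{k\ge0}\beta^k\,\mathbf 1^{\mathsf T}(2\sigma R')^k
$$
is a probability vector. It satisfies $\mu_i\ge n^{-2}$ and $\mu^{\mathsf T}R'\le\mu^{\mathsf T}/(2\sigma\beta)$.

By (2) and Jensen's inequality, $R_{ij}^2\le R'_{ij}R_{jj}^2/R'_{jj}$. By (3), $R'_{jj}\le R_{jj}\le2R'_{jj}$, which implies $R_{jj}^2/R'_{jj}\le3R_{jj}-2R'_{jj}$. Summing over the eigenvalues of $L$,
$$
2\sigma\beta\|R\|_{F,\mu}^2\le\operatorname{tr}(3R-2R')
=\sum_\lambda\Big[\frac1{\sigma+\lambda}+\frac{2\sigma}{(\sigma+\lambda)(2\sigma+\lambda)}\Big]
\le\frac2\sigma+(n-1)(1+2\sigma).
$$

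Take $X=L+2\sigma$ in Lemma 4. For $s=-\sigma+\mathrm i\omega$, the matrix $A=2\sigma(\sigma+\mathrm i\omega+L)^{-1}$ is entrywise dominated in modulus by $2\sigma R$. Hence
$$
\tfrac12\|A\|_{F,\mu}^2\le4+n\sigma+2n\sigma^2.
$$

The eigenvalue $\alpha$ of $A$ corresponding to $\lambda=0$ has $|1-\alpha|=1$ and $\Re\alpha>0$. All others have $|\alpha|\le2\sigma\le\frac12$, so $|(1-\alpha)e^\alpha|\ge e^{-|\alpha|^2}$. Thus $\delta(A)\ge e^{-4n\sigma^2}$. By Lemma 1, Lemma 4 applies with $\Gamma=\exp(\frac92+n\sigma+6n\sigma^2)$. Substituting $t=(1+\varepsilon)n$ completes the proof. ∎

The main result for weighted networks now follows.

**Theorem 2.** *For all sufficiently large $n$,*
$$
\frac n{\ln n+5\ln\ln n}\le\mathcal F(n)\le\frac n{\ln n-5\ln\ln n}.
$$

*Proof.* For the lower bound, take $K=\lfloor n/(\ln n+4\ln\ln n)\rfloor$. Then $\ln K+4\ln\ln K\le\ln n+3\ln\ln n$, so Theorem 1 applies.

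For the upper bound, normalize $\kappa=1$. It may be assumed that $\tilde\lambda\ge n/\ln n$. Lemma 3 then applies at $t=\ln n-4\ln\ln n-12$ and gives $\Delta(t)\ge1/(2n)$. With $\varepsilon=10\sqrt{(\ln n)/n}$, Lemma 5 gives $\Delta((1+\varepsilon)n/\tilde\lambda)<1/(2n)$. Since $\Delta$ is nonincreasing, $\tilde\lambda<(1+\varepsilon)n/t$, which implies the stated bound. ∎

## VI. Unweighted Implementation of the Construction

Splitting converts integer weights into unit weights. The weights of Section IV cannot simply be rounded, because the spectrum depends on exact cancellation. A variant is therefore built from polynomials whose coefficients have a bounded number of digits in base $K$.

Let $K$ be a large multiple of $4$, with $\eta,q$ as before, and now set $m=\lfloor3K\ln K\rfloor$. Let $\mathcal R=\mathbb Z[\eta z]$. This ring contains $z$, $qz$ and $z/4$. All error terms below are uniform for $k\le m$ as $K\to\infty$. In particular, $q^k=(1+o(1))e^{-\eta k}$.

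**Lemma 6.** *There is a polynomial $c\in z\mathcal R\cap\eta^5\mathbb Z[z]$, supported in degrees $[5,m]$, such that $c(1)=\frac12$, $c(1/q)=K$, and*
$$
c_k=(1+o(1))\frac\eta3e^{-2\eta k/3},\qquad5\le k\le m.\tag{10}
$$

*Proof.* Write $\sum_{k=5}^m\frac\eta3e^{-2\eta k/3}z^k=c^-+c^+$, where $c^-$ contains the terms with $k\le m/2$. Summing geometric series gives
$$
\big(c^-(1),\eta c^-(1/q)\big)\to(\tfrac12,0),\qquad\big(c^+(1),\eta c^+(1/q)\big)\to(0,1).
$$
Multiplying the two parts by suitable factors $1+o(1)$ therefore produces a real polynomial $c^*$ that satisfies (10) and has the two required values.

Let $\ell=\frac12K^5(1-qz)-(K-1)^6(1-z)\in\mathbb Z[z]$. The polynomial $\eta^4z^5\ell$ has the same two values. Hence
$$
c^*=\eta^4z^5\big[\ell+(1-z)(1-qz)g\big]
$$
for a real polynomial $g$ of degree at most $m-7$. Define $c$ by rounding each coefficient of $g$ to a nearest integer. This preserves both values and gives both integrality properties. Each coefficient changes by at most $2\eta^4$, while $\frac\eta3e^{-2\eta k/3}\ge\eta^3/3$. Thus (10) is preserved. ∎

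Set
$$
N=(1-c)^2,\qquad E=\eta z^2\,\frac{1-\eta^2z^2N}{1-qz},\qquad r=N-1+E.\tag{11}
$$
These are polynomials, since $N(1/q)=(K-1)^2$.

**Lemma 7.** *The polynomial $r$ has nonnegative coefficients, is divisible by $z^2$, and belongs to $z\mathcal R\cap\eta^{12}\mathbb Z[z]$.*

*Proof.* Divisibility by $z^2$ is immediate. The series $1/(1-qz)$ has integer coefficients in the variable $\eta z$, so $E\in z\mathcal R$. The integer polynomial $K^{12}(1-\eta^2z^2N)$ is divisible by the primitive polynomial $K-(K-1)z$. By Gauss's lemma, $E\in\eta^{12}\mathbb Z[z]$. The same properties follow for $r=c^2-2c+E$.

For nonnegativity, put $\Sigma_j=\sum_{i\le j}N_iq^{-i}$. For $k\ge2$,
$$
E_k=\eta q^{k-2}\Big(1-\frac{\Sigma_{k-4}}{(K-1)^2}\Big).
$$
If $j\ge m$, then $\Sigma_j\le(K-1)^2$, because $N_i\ge0$ for $i>m$. If $j\le m$, then (10) gives
$$
\Sigma_j\le1+O\Big(\eta^2m\sum_{i=0}^me^{\eta i/3}\Big)=O(K\ln K).
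$$
Consequently, all $E_k$ are nonnegative, and $E_k\ge(1-o(1))\eta e^{-\eta k}$ for $2\le k\le m$.

Only the degrees $5\le k\le m$ remain. The coefficient $(c^2)_k$ is a sum of $\max\{k-9,0\}$ products. With $\xi=\eta k/3$, equation (10) gives
$$
r_k\ge\frac\eta3e^{-2\xi}\big[(1-o(1))(\xi+3e^{-\xi})-2-o(1)\big].
$$
This is positive, since $\xi+3e^{-\xi}\ge1+\ln3>2$. ∎

**Theorem 3.** *There is a constant $C$ such that, for every sufficiently large multiple $K$ of $4$ and every $n\ge CK^2\ln K$, some strongly connected unweighted digraph on $n$ nodes has Laplacian eigenvalues $0,K,\dots,K,K+1$ and a node of in-degree and out-degree one. In particular, $\tilde\lambda=K$ and $\kappa=1$.*

*Proof.* Consider the following polynomial matrix, indexed by $b,h,x,y$:
$$
Q(z)=\begin{bmatrix}
qz&\eta z^2&0&0\\
\eta^2z^2&0&4r/z&0\\
0&z/4&c&c/2\\
0&z/2&0&c
\end{bmatrix}.
$$
Since $c(1)=\frac12$ and $r(1)=(1-\eta^2)/4$, the matrix $Q(1)$ is stochastic and irreducible. Expansion and (11) give
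$$
\det(I-Q)=(1-qz)(N-r)-\eta^3z^4N=(1-z)(1+\eta z).\tag{12}
$$
There are $O(m)$ monomials in $Q$, each of degree $O(m)$. By Lemmas 6 and 7, the coefficient of each monomial $pz^k$ lies in $(0,1)$ and has a base-$K$ expansion
$$
p=\sum_{l=1}^{\min\{k,12\}}p^{(l)}K^{-l}.
$$

*Step 1: Trees.* For each row $i$, build a tree rooted at $i$ in which every internal node has $K$ children. For each monomial $pz^k$ in that row, label $p^{(l)}$ nodes at depth $l$ as leaves belonging to that monomial.

To see that this is possible, let $I_l$ be the sum of the fractional parts of $K^lp$ over the row. Then
$$
I_0=1,\qquad KI_{l-1}=\sum p^{(l)}+I_l,\qquad I_{12}=0.
$$
Thus exactly $I_l=O(m)$ internal nodes remain at depth $l$. Give every tree edge probability $\eta$.

*Step 2: Delays.* For each column $j$, add a path $\dots\to j^{(2)}\to j^{(1)}\to j^{(0)}=j$ whose steps have probability one. Identify a leaf at depth $l$ belonging to $pz^k$ in column $j$ with $j^{(k-l)}$. Keep only as much of each path as is needed, and merge parallel edges.

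The result is an irreducible stochastic matrix $P$ on $O(m)$ nodes, with $KP$ integral. The nodes other than $b,h,x,y$ span an acyclic digraph. The paths between these four nodes, with no intermediate visit to any of them, have generating matrix $Q$. Taking a Schur complement gives $\det(I-zP)=\det(I-Q)$.

The only loop is at $b$. Apart from this loop, $b$ has one outgoing and one incoming step, each of probability $\eta$. The incoming step starts at a node $a$ of depth one in the tree of $h$. Node $a$ is itself entered only from $h$, with probability $\eta$.

*Step 3: Splitting.* For each node outside $\{a,b\}$ in turn, write its column of $KP$ as a sum of at most $K$ nonzero zero-one vectors, and apply Lemma 2. Afterwards there are $O(Km)=O(K^2\ln K)$ nodes, and all off-diagonal entries of $KP$ are zero or one. Since $a$ and $b$ are not split, $b$ still has in-degree and out-degree one.

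Every row other than $b$ has at least $K-2$ ones outside columns $a,b$. Some other column therefore contains two ones and can be split again. Repeating this gives any larger number of nodes. Finally, (12) gives the stated spectrum of $L=K(I-P)$. ∎

## VII. Optimality Proof for Unweighted Networks

For unit weights, the time scale $n/\tilde\lambda$ of Lemma 5 can be improved.

**Lemma 8.** *If all $w_{ij}\le1$ and $0<K\le\min\{\tilde\lambda,n^{3/4}\}$, then*
$$
\Delta(t)\le\exp\Big(\frac{600n}K-\frac{Kt}{16}\Big),\qquad t\ge0.
$$

*Proof.* Call node $i$ *slow* if $d_i<K/4$, and let $k$ be the number of slow nodes. Since $[e^{-tL}]_{ii}\ge e^{-td_i}$, inequality (1) at $t=(\ln n)/K$ gives $k\le2n^{1/4}\le2n/K$. Define
$$
d_i'=\max\{d_i,K/4\},\quad X=\operatorname{diag}(d_i'),\quad A(s)=(s+X)^{-1}(X-L),\quad\varphi(s)=\det(I-A(s)).
$$
The matrix $X-L$ is nonnegative, with row sums $d_i'$.

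*Step 1: Upper bounds.* For $\Re s\ge-K/8$, one has $|s+d_i'|\ge d_i'/2$. A row that is not slow contributes at most $4/d_i\le16/K$ to $\|A\|_F^2$ and nothing to the trace. A slow row contributes at most $4$ to $\|A\|_F^2$ and at most $2$ to $|\operatorname{tr}A|$. Hence
$$
\tfrac12\|A\|_F^2+|\operatorname{tr}A|\le H:=16n/K.
$$
Lemma 1 then gives, with the second inequality valid for $s\ne0$,
$$
|\varphi(s)|\le e^H,\qquad|\varphi(s)|\,\|(I-A(s))^{-1}\|\le e^{H+1/2}.\tag{13}
$$

*Step 2: A lower bound on $\Re s=K$.* Cramer's rule for the leading principal submatrices gives
$$
\frac1{\varphi(s)}=\prod_{j=1}^n\big[(I-A(s)_{\{1,\dots,j\}})^{-1}\big]_{jj}.
$$
On this line, $|A(s)|\le A(K)$ entrywise, and the row sums of $A(K)$ are less than one. By the Neumann series, the $j$th factor has modulus at most
$$
[(I-A(K))^{-1}]_{jj}=(K+d_j')R_{jj}(K).
$$
For a slow node, this is at most $5/4$. For any other node, it equals $1+\sum_iR_{ji}(K)w_{ij}\le1+1/K$. Thus $|\varphi(s)|\ge e^{-n/K-k/4}\ge e^{-H}$.

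*Step 3: A lower bound on $\Re s=-K/16$.* Since $\varphi(s)=\det(s+L)/\det(s+X)$, the rational function
$$
\psi(s)=\varphi(s)\,\frac{s+K/4}s
$$
has no zeros or poles in $\Re s\ge-K/8$. It tends to one at infinity, and $|\psi|=|\varphi|$ on the boundary line. By (13) and the maximum principle, $U=H-\ln|\psi|$ is nonnegative and harmonic in this half-plane. Step 2 gives $U\le2H$ on $\Re s=K$.

Harnack's inequality for a half-plane states that $(x+K/8)\,U(x+\mathrm i\omega)$ is nondecreasing in $x$. Hence $U\le36H$ on $\Re s=-K/16$. On this line $|\psi|\le3|\varphi|$, so (13) gives
$$
\|(I-A(s))^{-1}\|\le3e^{36H+1/2}.
$$
Lemma 4, with uniform $\mu$ and $\sigma=K/16$, now yields $\Delta(t)\le15n\exp(576n/K-Kt/16)$. Finally, $\ln(15n)\le24n^{1/4}\le24n/K$. ∎

**Theorem 4.** *There is a constant $c_0>0$ such that, for all sufficiently large $n$,*
$$
c_0\sqrt{\frac n{\ln n}}\le\mathcal F_u(n)\le170\sqrt{\frac n{\ln n}}.
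$$

*Proof.* The lower bound follows from Theorem 3, with $K$ the largest multiple of $4$ satisfying $CK^2\ln K\le n$.

For the upper bound, note that $\kappa\ge1$ and $\tilde\lambda\le\operatorname{tr}L/(n-1)\le n$. It may be assumed that $\tilde\lambda/\kappa\ge\sqrt{n/\ln n}$, and hence $\kappa\le\sqrt{n\ln n}$. Lemma 3 applies at $t=(\ln n)/(3\kappa)$. With $K=\min\{\tilde\lambda,n^{3/4}\}$, Lemma 8 gives
$$
\tfrac12n^{-1/3}\le\exp\Big(\frac{600n}K-\frac{K\ln n}{48\kappa}\Big).
$$
For large $n$, one has $\ln(2n^{1/3})\le n^{1/4}\le n/K$. Therefore
$$
K^2\le48\cdot601\,\frac{n\kappa}{\ln n}\le170^2\,\frac{n\kappa}{\ln n}.
$$
The right-hand side is $o(n^{3/2})$, so $K=\tilde\lambda$. The result follows from $\sqrt\kappa\le\kappa$. ∎

## VIII. Examples

**Example 1.** The directed triangle with weights $1,1,4$ has $\det(sI-L)=s(s-3)^2$. Thus $\tilde\lambda=3$ and $\kappa=1$, whereas the symmetric inequality would allow only $\tilde\lambda\le3/2$.

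**Example 2.** Consider a variant of the familiar winning-streak chain. The walk moves from $i>1$ to $i-1$ at rate $n$, and from every $i<n$ to $n$ at rate one. The path alone has eigenvalues $0,n,\dots,n$, and the resets shift the nonzero ones by one. Hence $\tilde\lambda=n+1$.

Node $1$ has stationary mass $(n/(n+1))^{n-1}\to1/e$ and exit rate one, so the edge expansion is at most one for large $n$. However, every nonempty set avoiding node $1$ has $\partial(S)\ge n$, and therefore $\kappa\ge n$. This network separates the GAC from expansion by a factor of order $n$, while satisfying Fiedler's inequality.

**Example 3.** Attach a second pendant node by a bidirectional unit link to a network of Theorem 1, at any node other than $b$. Two nodes now have $d_i=1$, so (1) at $t=\frac12$ gives
$$
2e^{-1/2}\le1+(n+1)e^{-\tilde\lambda/2}.
$$
Thus $\tilde\lambda\le2\ln(5n+5)$. One pendant node of unit weight is compatible with a GAC of order $n/\ln n$, but two force it down to $O(\ln n)$.

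## IX. Conclusions

The directed counterpart of Fiedler's inequality is determined asymptotically in this work. For strongly connected networks, the GAC certifies an edge connectivity of $(1-o(1))\tilde\lambda(\ln n)/n$ in the weighted case, and of order $\tilde\lambda\sqrt{(\ln n)/n}$ in the unweighted case. The first factor is optimal including its leading constant. The second is optimal in order, and its leading constant is not determined here. Even an exact estimate of the GAC therefore gives a much weaker guarantee against link failures than algebraic connectivity gives in a symmetric network.

## References

[1] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[2] M. M. Asadi, M. Khosravi, A. G. Aghdam, and S. Blouin, "Generalized algebraic connectivity for asymmetric networks," *Proc. American Control Conf.*, 2016.

[3] M. M. Asadi, M. Khosravi, H. Mosalli, S. Blouin, and A. G. Aghdam, "Generalized power iteration with application to distributed connectivity estimation of asymmetric networks," arXiv:2308.04606.

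[4] Z. He, "Optimization of convergence rate via algebraic connectivity," arXiv:1912.06536.

[5] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

[6] F. Bauer, "Normalized graph Laplacians for directed graphs," arXiv:1107.4847.

[7] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," arXiv:1909.12497.

[8] M. Boyle and D. Handelman, "The spectra of nonnegative matrices via symbolic dynamics," *Ann. of Math.*, vol. 133, 1991.

[9] K. H. Kim, N. S. Ormes, and F. W. Roush, "The spectra of nonnegative integer matrices via formal power series," *J. Amer. Math. Soc.*, vol. 13, 2000.

[10] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge Univ. Press, 1995.

[11] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity*. Academic Press, 1976.

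[12] "The Markov group conjecture and the Huijsmans–de Pagter problem," arXiv:2612.21502.

[13] D. Jerison, "General mixing time bounds for finite Markov chains via the absolute spectral gap," arXiv:1310.8021.

[14] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Sec. XI.6. Interscience, 1963.

[15] B. Helffer and J. Sjöstrand, "From resolvent bounds to semigroup bounds," arXiv:1001.4171.

[16] T. Nishikawa, J. Sun, and A. E. Motter, "Sensitive dependence of optimal network dynamics on network structure," arXiv:1611.01164.
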